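\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NW}{\operatorname{NW}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Algorithmic Stability in Fair Allocation of Indivisible Goods\\ Among Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who slightly misreports her values to a fair division algorithm can lose almost all of her utility. Menon and Larson showed how to limit this loss for two agents, and asked about more agents and about polynomial time. We study both questions for deterministic algorithms that return Pareto optimal allocations that are envy-free up to one good, under additive valuations. For any number $n$ of agents, we give such an algorithm in which a mistake reduces an agent's utility by a factor of only $O(n^8)$, up to an additive term equal to the size of the mistake. The factor does not depend on the values or on the number of goods. We then show that a polynomial factor requires the algorithm to be bossy: when values may be zero, the best stability factor of a non-bossy algorithm is $2^{\Theta(n)}$, and so is its best incentive ratio. Our algorithms do not run in polynomial time. Finally, we show that approximate-stability in the sense of Menon and Larson, which also requires invariance under ordinally equivalent reports, cannot be achieved in polynomial time even for two agents with values written in binary, unless standard lattice problems can be efficiently approximated within polynomial factors in the worst case.
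\end{abstract}

\section{Introduction}

Fair division algorithms ask people to put numbers on goods, and people can only do so approximately. We would therefore like an agent whose numbers are nearly right to do nearly as well as if they were exactly right. This fails for the maximum Nash welfare (MNW) solution, the standard way to obtain an allocation that is envy-free up to one good (EF1) and Pareto optimal (PO) \cite{CKM19}.

Consider the instance on the left of Table~\ref{tab:ex}. Every MNW allocation gives agent A a good worth 499 to her. If she instead reports the values on the right, then she receives $g_3$, which is worth 2. By increasing the values of $g_1$ and $g_2$, the loss from the same mistake can be made as large as we like.

\begin{table}[h]
\centering
\begin{tabular}{l c|c|c}
 & A & B & C\\ \cline{2-4}
$g_1$ & 499 & 499 & 499\\
$g_2$ & 499 & 498 & 498\\
$g_3$ & 2 & 3 & 3
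\end{tabular}
\hspace{2cm}
\begin{tabular}{l c|c|c}
 & A & B & C\\ \cline{2-4}
$g_1$ & 498 & 499 & 499\\
$g_2$ & 498 & 498 & 498\\
$g_3$ & 4 & 3 & 3
\end{tabular}
\caption{True values (left) and a small mistake by agent A (right).}\label{tab:ex}
\end{table}

Menon and Larson \cite{ML20} introduced \emph{stability} to address this. For two agents with positive values, they showed that the rank-leximin algorithm is fair, efficient, and approximately-stable. They left two questions open. What can be done with more than two agents? And can approximate-stability be combined with EF1 and PO in polynomial time, even for two agents?

In the example there is an easy remedy: let the agents pick in a fixed order. The difficulty is to reconcile such priorities with Pareto optimality when there are many goods. An agent can keep a good by priority only if nobody can offer her something better in exchange, and what the others can offer depends on all the reports.

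We say that an algorithm has \emph{stability factor} $\rho$ if an agent who would get utility $u$ by reporting correctly gets at least $u/\rho-\delta$ when her errors add up to $\delta$. Our main result is an EF1 and PO algorithm with stability factor $O(n^8)$ for $n$ agents with additive valuations (Theorem~\ref{thm:main}). It also tolerates relative errors: misreporting every value by a constant factor changes an agent's utility by a factor of $O(n^8)$, in either direction. The algorithm uses an artificial auction to decide which goods to assign directly, and applies MNW to the rest.

This algorithm is \emph{bossy}, meaning that an agent can change the bundles of others without changing her own. We show that this cannot be avoided. If values are allowed to be zero, then every non-bossy EF1 and PO algorithm has stability factor at least $\frac12(\frac32)^{n-2}$ (Theorem~\ref{thm:lb}). Conversely, there is a non-bossy EF1 and PO algorithm with factor $n2^{n-1}$, under which even deliberate misreporting cannot multiply an agent's utility by more than this (Theorem~\ref{thm:tier}). For comparison, round-robin is non-bossy and EF1, and has factor 2. So for non-bossy algorithms, adding Pareto optimality raises the best factor from a constant to $2^{\Theta(n)}$.

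Finally, we answer the second question in the negative, assuming that lattice problems are hard in the worst case (Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}). The obstacle is the part of approximate-stability which says that reports with the same ranking of bundles give the same utility. For two agents, an EF1 and PO allocation is easy to compute from the values, and the rankings alone determine which allocations are EF1 and PO. Nevertheless, under this assumption, the outcome of an efficient algorithm has to depend on more than the rankings.

\section{Preliminaries}

There are $n\ge2$ agents, $[n]=\{1,\dots,n\}$, and a set $\G$ of $m$ goods. Agent $i$ has a non-negative rational value $v_i(g)$ for each good, and $v_i(S)=\sum_{g\in S}v_i(g)$. She \emph{values} $g$ if $v_i(g)>0$. An allocation $A=(A_1,\dots,A_n)$ is an ordered partition of $\G$. An algorithm $\M$ deterministically maps each profile of reports to an allocation, and $\M_i$ denotes the bundle of agent $i$.

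\begin{definition}[EF1 and PO]
An allocation $A$ is EF1 if for all $i,j$ with $A_j\neq\emptyset$ there is a $g\in A_j$ such that $v_i(A_i)\ge v_i(A_j\setminus\{g\})$. It is PO if no allocation makes some agent better off and no agent worse off.
\end{definition}

The Nash welfare $\NW(A)$ is the product of the utilities of the agents under consideration. An allocation that maximizes it is EF1 whenever the maximum is positive \cite{CKM19}.

\subsection{Stability}

Throughout this subsection, $A=\M(v_i,v_{-i})$ and $B=\M(v_i',v_{-i})$, and each condition is required for all $i$, $v_i$, $v_i'$, and $v_{-i}$.

\begin{definition}[stability factor and incentive ratio]
For $\rho\geq1$, an algorithm has stability factor $\rho$ if
\[
v_i(A_i)\le\rho\,\bigl(v_i(B_i)+\|v_i-v_i'\|_1\bigr).
\]
It has incentive ratio $\rho$ if $v_i(B_i)\le\rho\,v_i(A_i)$.
\end{definition}

We write $\delta^+=\sum_g\max\{v_i(g)-v'_i(g),0\}$ and $\delta^-=\|v_i-v_i'\|_1-\delta^+$.

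\begin{obs}\label{obs:ir}
An algorithm with incentive ratio $\rho$ has stability factor $\rho$.
\end{obs}
\begin{proof}
We have $v_i(A_i)\le v_i'(A_i)+\delta^+\le\rho\,v_i'(B_i)+\delta^+\le\rho\,(v_i(B_i)+\delta^-)+\delta^+$.
\end{proof}

Two valuations are \emph{ordinally equivalent} if they induce the same weak order on bundles. Replacing a valuation by an equivalent one does not change which allocations are EF1 or PO.

\begin{definition}[ordinal invariance and non-bossiness]
An algorithm is ordinally invariant if $v_i(A_i)=v_i(B_i)$ whenever $v_i$ and $v_i'$ are ordinally equivalent. It is non-bossy if $A_i=B_i$ implies $A=B$.
\end{definition}

\subsection{Some Q \& A on the definitions}

\noindent\textbf{How do these compare with the definitions of Menon and Larson?} In \cite{ML20}, values are positive integers with a common total $T$. An algorithm is \emph{weakly-approximately-stable} if $v_i(B_i)/v_i(A_i)$ is bounded above and below for mistakes of bounded $L_1$ size that preserve the order of the goods. It is \emph{approximately-stable} if it is also ordinally invariant. The stability factor is our counterpart of the weak notion. It compares a mistake with the utility at stake, which can be much smaller than $T$: a mistake of size at most $u/(2\rho)$ cannot reduce a utility of $u$ below $u/(2\rho)$. It does not depend on the unit of measurement, and it does not require mistakes to preserve any order.

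\smallskip\noindent\textbf{Where do zero values matter?} Only in Theorem~\ref{thm:lb}, whose proof uses them (including the all-zero report). Our two algorithms work with or without zero values, and Theorem~\ref{thm:hard} holds within the domain of \cite{ML20}.

\smallskip\noindent\textbf{Why consider non-bossiness?} It is a standard axiom \cite{SS81}, and here it says that a mistake with no effect on the agent who makes it has no effect on anyone else. Round-robin satisfies it, as do MNW, leximin, and rank-leximin when ties are broken by a fixed order on allocations.

\section{Related work}

\noindent\textbf{Stability and inaccurate preferences.} The closest work is \cite{ML20}, whose stability guarantees are for two agents. Konev et al.\ \cite{KPKP26} count the goods that must move to restore EF1 after one value is perturbed, and Dang et al.\ \cite{DHM26} bound envy under noisy reports. Both concern whether an allocation stays fair, whereas we ask how much utility the agent who makes the mistake loses.

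\smallskip\noindent\textbf{Connections to incentives.} Truthfulness and EF1 are incompatible even for two agents \cite{ABCM17}. Babaioff and Manaker Morag \cite{BM24} study the fairness of mechanisms that are exactly truthful, non-bossy, and neutral. Round-robin has incentive ratio 2 \cite{XL20} but is not PO, and EF1 forces a ratio of at least $3/2$ \cite{TY23}. For divisible goods, MNW has incentive ratio 2 \cite{CDT22,BTWY23}. Lemma~1 of \cite{ML20} bounds the gain from a misreport under rank-leximin by 2, for two agents with positive values. We do not know of an earlier EF1 and PO algorithm for three or more additive agents whose stability factor or incentive ratio is bounded by any function of $n$.

\smallskip\noindent\textbf{Tools that we use.} Our auction adapts the minimum-price mechanism of Demange and Gale \cite{DG85} and its extensions to budgets \cite{AMPP09,ABH09,DHW11}. The properties in Lemma~\ref{lem:auction} are known there under various non-degeneracy assumptions. We include a proof because we need to allow arbitrary ties among values. The algorithm in Theorem~\ref{thm:tier} combines serial dictatorship with indifferences \cite{Sve94} and the transfer argument of \cite{CKM19}. Corollary~\ref{cor:hard} uses a hardness result from \cite{BV15}.

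\section{Stability for any number of agents}\label{sec:main}

\begin{theorem}\label{thm:main}
For $n\ge2$ agents with additive valuations and any number of goods, there is an algorithm that returns an EF1 and PO allocation and has stability factor $\rho=2112\,n^8$. Moreover, let $A$ and $B$ be its outputs on $(v_i,v_{-i})$ and $(v_i',v_{-i})$, where $\lambda\ge1$ and $v_i(g)/\lambda\le v_i'(g)\le\lambda v_i(g)$ for all $g$. Then
\[
\frac{v_i(A_i)}{\rho\lambda^2}\le v_i(B_i)\le\rho\lambda^2\,v_i(A_i).
\]
\end{theorem}

We begin with an overview. An auction with artificial money gives each agent a number $\sigma_i$ that changes little when she makes a small mistake. We then construct an EF1 and PO allocation in which her utility is within a polynomial factor of $\sigma_i$, from above and from below. The most expensive goods stay with their auction winners, and the other agents divide the rest by MNW. The main work is to rule out Pareto improvements between these two groups. We will see that a winner can only be compensated with two fairly expensive goods, whereas taking one agent out of an MNW allocation frees at most one such good.

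\subsection{A unit-demand auction}

Let
\[
y=8n^4,\qquad \Delta=2ny,\qquad P=2n\Delta=32n^6,\qquad P_i=2^{(i-1)/n}P .
\]
We call $P_i\in[P,2P)$ the budget of agent $i$. The ratio of any two different budgets is irrational.

Let $o_i$ be agent $i$'s value for the goods that remain after removing her $n$ favourite ones, with $o_i=0$ if $m\le n$. For prices $p\in[1,\infty)^{\G}$, define
\[
U_i(p)=\max\Bigl(\{o_i\}\cup\{v_i(g)/p_g : p_g<P_i\}\Bigr).
\]
Agent $i$ \emph{demands} $g$ if $p_g<P_i$ and $v_i(g)/p_g=U_i(p)>0$. A matching of agents to goods is \emph{envy-free at $p$} if every matched agent demands her good and every unmatched agent has $U_i(p)=o_i$. Prices are \emph{feasible} if they admit such a matching. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:auction}
For every profile, the following hold.
\begin{enumerate}[label=\roman*),nosep]
\item There is a coordinatewise least feasible price vector $p$.
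\item Some envy-free matching at $p$ matches every good of price greater than $1$.
\item Suppose that, when $v_i$ is replaced by another report, some envy-free matching at prices $p'$ matches $i$ to $g$. Then $U_i(p)\ge v_i(g)/p'_g$.
\end{enumerate}
\end{lemma}

Fix $p$ as in i) and a matching as in ii). We write $\sigma_i=U_i(p)$, and if $i$ is matched we call her good $a_i$ her \emph{anchor}. Thus $v_i(a_i)=\sigma_ip_{a_i}>0$.

\begin{claim}\label{clm:lip}
Let $\sigma_i'$ be the corresponding number when $i$ reports $v_i'$. Then $\sigma_i\le\sigma_i'+\delta^+$. If $v_i(g)\le\lambda v_i'(g)$ for all $g$, then $\sigma_i\le\lambda\sigma_i'$.
\end{claim}
\begin{proof}
If $i$ is matched under $v_i$, then Lemma~\ref{lem:auction}(iii), with the two reports exchanged, gives $\sigma_i'\ge v_i'(a_i)/p_{a_i}$. Both bounds follow, since $p_{a_i}\ge1$. Otherwise, let $S$ be the set left after removing the $n$ best goods under $v_i'$. Then $\sigma_i=o_i\le v_i(S)$ and $v_i'(S)\le\sigma_i'$, and both bounds follow again.
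\end{proof}

\subsection{auction-MNW: The algorithm}

At most $n$ goods have a price above 1. So one of the $2n-1$ intervals $[r\Delta,(r+1)\Delta)$ with $1\le r\le 2n-1$ contains no price, which justifies the second step below.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: auction-MNW} (ties are broken in any fixed way)
\begin{enumerate}[nosep]
\item Compute $p$, the anchors, and the numbers $\sigma_i$.
\item Choose $\theta\in\{2\Delta,3\Delta,\dots,P\}$ so that no price lies in $[\theta-\Delta,\theta)$.
\item Let $C=\{g:p_g\ge\theta\}$ be the \emph{top goods}, and call the agents matched to them \emph{top agents}. Any other agent is \emph{ordinary} if $\sigma_i>0$ and \emph{idle} if $\sigma_i=0$.
\item Let $H$ be the goods outside $C$ that some ordinary agent values. Allocate $H$ among the ordinary agents so as to maximize their Nash welfare.
\item Give each top agent her anchor. Order the top agents by non-increasing anchor price, and give each good of $J=\G\setminus(C\cup H)$ to the first top agent who values it.
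\end{enumerate}
\end{minipage}}
\end{center}

Every good outside $C$ has price less than $\theta-\Delta<P_i$. Hence, for every agent $i$,
\begin{equation}\label{eq:one}
v_i(g)\le\sigma_ip_g\qquad\text{for all }g\notin C.
\end{equation}
If $z\ge1$ and all goods in $S\subseteq\G\setminus C$ have price at most $z$, then treating her $n$ favourite goods separately gives
\begin{equation}\label{eq:set}
v_i(S)\le nz\sigma_i+o_i\le2nz\,\sigma_i.
\end{equation}
By \eqref{eq:one}, idle agents value only top goods. So a good that the algorithm leaves unassigned is valued by nobody. We place such goods arbitrarily and ignore them from now on.

Let $A$ be the output. For the rest of this section, $\NW$ is the product over the ordinary agents. We have $\NW(A)>0$: the matched ordinary agents could take their anchors, and each unmatched one values more than $n$ goods, so the unmatched ones could take distinct goods that are not anchors.

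\subsection{Properties of the MNW step}

For an ordinary agent $j$, let $b_j$ be a favourite good of hers in $A_j$. Let $Y$ be $H$ with all the goods $b_j$ removed. Greedily split $A_j\setminus\{b_j\}$ into two \emph{pieces} whose values to $j$ differ by at most $v_j(b_j)$. Then $Y$ is the union of at most $2n$ pieces, and so:
\begin{equation}\label{eq:piece}
\parbox{0.85\linewidth}{Every agent $i$ has value at least $v_i(Y)/(2n)$ for some piece. Removing any one piece leaves its holder with at least half of her utility.}
\end{equation}

\begin{claim}\label{clm:tree}
Consider a rooted tree with at most $n$ nodes, numbers $c_j>0$ and $r_j\ge0$ on the nodes, and weights $w_{jk}\ge0$ on the edges. Suppose that $c_j\le r_j+\sum_{k\text{ child of }j}w_{jk}$ for all $j$. Then some path $j_1,\dots,j_t$ starting at the root satisfies
\[
r_{j_t}\prod_{s<t}w_{j_sj_{s+1}}\ \ge\ \frac1n\prod_{s\le t}c_{j_s}.
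\]
\end{claim}
\begin{proof}
Let $F_j$ be the sum of $r_{j_t}\prod_{s<t} w_{j_sj_{s+1}}/\prod_{s\le t} c_{j_s}$ over all downward paths starting at $j$. Then $F_j=(r_j+\sum_kw_{jk}F_k)/c_j$, so $F_j\ge1$ by induction from the leaves. At most $n$ paths start at the root.
\end{proof}

The next claim says that a good that is expensive in the auction matters for the Nash welfare.

\begin{claim}\label{clm:remove}
Let $g\in H$ have $p_g>1$, and let $E$ give the ordinary agents disjoint subsets of $H\setminus\{g\}$. Then $\NW(E)\le\frac{2n^2}{p_g}\NW(A)$.
\end{claim}
\begin{proof}
Assume $\NW(E)>0$. Draw an edge from $j$ to $k$ when $a_k\in E_j$. Every ordinary agent has at most one incoming edge, and the one whose anchor is $g$ has none. So the agents reachable from her form a tree. Goods that are not anchors have price 1. Thus, by \eqref{eq:one} and \eqref{eq:set}, Claim~\ref{clm:tree} applies with $c_j=v_j(E_j)/\sigma_j$, $r_j=2n$, and $w_{jk}=p_{a_k}$. It gives a path with
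\[
\prod_{s\le t}v_{j_s}(a_{j_s})\ge\frac{p_g}{2n^2}\prod_{s\le t}v_{j_s}(E_{j_s}).
\]
Replace the bundle of each agent on this path by her anchor. The bundles remain disjoint, and the resulting Nash welfare is at most $\NW(A)$.
\end{proof}

Call a good outside $C$ \emph{dear} if its price exceeds $y$. A dear good is the anchor of an ordinary agent, so it lies in $H$. Deleting a good of $Y$ at most halves $\NW(A)$, so by Claim~\ref{clm:remove} its price is at most $4n^2<y$. Therefore every dear good is one of the goods $b_j$, and no bundle of $A$ contains two dear goods.

\begin{claim}\label{clm:free}
Let $R$ be a set of ordinary agents. Suppose that the ordinary agents $j\notin R$ receive disjoint sets $B_j\subseteq\G\setminus C$ with $v_j(B_j)\ge v_j(A_j)$. Then at most $|R|$ dear goods lie outside these sets.
\end{claim}
\begin{proof}
Draw an edge from $j\notin R$ to $k$ when $b_k\in B_j$. Every ordinary agent has at most one incoming edge, and an agent whose good $b_k$ is unused has none. So the unused dear goods are held in $A$ by the roots of disjoint trees. If there are more than $|R|$ of them, then one of these trees avoids $R$.

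Goods in $J$ are worthless to ordinary agents. Hence Claim~\ref{clm:tree} applies to this tree with $c_j=v_j(A_j)$, $r_j=v_j(Y)$, and $w_{jk}=v_j(b_k)$. Let $j_1,\dots,j_t$ be the resulting path, and modify $A$ as follows. For $s<t$, agent $j_s$ gets only $b_{j_{s+1}}$. Agent $j_t$ gets only her favourite piece, which is taken from its holder. By \eqref{eq:piece}, the Nash welfare is now at least
\[
\frac1n\cdot\frac1{2n}\cdot\frac12\cdot\NW(A).
\]
The dear good $b_{j_1}$ is not used, so Claim~\ref{clm:remove} bounds its price by $8n^4=y$. This is a contradiction.
\end{proof}

\subsection{auction-MNW is fair, efficient, and stable}

\begin{lemma}\label{lem:ef1po}
The allocation $A$ is EF1 and PO.
\end{lemma}
\begin{proof}
\step{EF1.} A top agent $k$ has $v_k(A_k)\ge\theta\sigma_k$. Every bundle of $A$ contains at most one good of price above $y$, and by \eqref{eq:set} the rest of it is worth at most $\Delta\sigma_k$ to her. An ordinary or idle agent values nothing in the bundle of a top agent except possibly the anchor. Idle agents value nothing in $H$. Finally, the ordinary agents are EF1 among themselves because $\NW(A)$ is maximum and positive.

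\step{PO.} Let $B$ be an allocation with $v_i(B_i)\ge v_i(A_i)$ for all $i$. We show that equality holds for all $i$.

Suppose that $d$ top agents receive no top good in $B$. There are as many top goods as top agents, so the set $R$ of ordinary agents who receive a top good has $|R|\le d$. By \eqref{eq:one} and \eqref{eq:set}, a bundle with no top good and at most one dear good is worth less than $(\theta-\Delta)\sigma_k+\Delta\sigma_k=\theta\sigma_k$ to a top agent $k$. So each of the $d$ agents holds at least two dear goods. Claim~\ref{clm:free} now gives $2d\le|R|\le d$, and hence $d=0$.

Thus each top agent has exactly one top good in $B$, and nobody else has any. In particular, idle agents still have utility 0. By the maximality of $\NW(A)$, no ordinary agent is better off. For the same reason the ordinary agents hold all of $H$, since any missing good could be given to one of them who values it.

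It remains to consider the top agents, in the order of Step 5. We show by induction that in $B$ each of them has the same utility as in $A$, holds a top good with the same price as her anchor, and holds all her goods from $J$. If this is true of the agents before $k$, then the top good $h\in B_k$ has $p_h\le p_{a_k}<P_k$. So $v_k(h)\le\sigma_kp_h\le v_k(a_k)$. Also, every good of $J$ that $k$ values is either held by an earlier agent or lies in $A_k$. Since $v_k(B_k)\ge v_k(A_k)$, we must have $p_h=p_{a_k}$, $A_k\cap J\subseteq B_k$, and $v_k(B_k)=v_k(A_k)$.
\end{proof}

\begin{lemma}\label{lem:sandwich}
Every agent satisfies $\frac{\sigma_i}{22n^2}\le v_i(A_i)\le3P\sigma_i$.
\end{lemma}
\begin{proof}
This is trivial for idle agents. A top agent has utility between $\theta\sigma_i$ and $(2P+2n)\sigma_i$. An ordinary agent holds at most one dear good, so her utility is at most $\theta\sigma_i$. It remains to prove the lower bound for an ordinary agent $i$.

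Call an ordinary agent $j$ \emph{flexible} if $v_j(Y)\ge\sigma_j/n$. If $i$ is flexible, then replacing her bundle by her favourite piece cannot increase the Nash welfare. So \eqref{eq:piece} gives $v_i(A_i)\ge\sigma_i/(4n^2)$.

An ordinary agent $j$ values at most $n$ goods outside $Y$, so $v_j(Y)\ge o_j$. Hence an agent $j$ who is not flexible is matched. Her anchor is worth at least $\sigma_j$, so it is not in $Y$, and it equals $b_k$ for some $k$. Call $k$ her successor. Different agents have different successors.

Now suppose that $i=i_0$ is not flexible. Follow successors $i_1,i_2,\dots$ until the first $t\ge1$ at which $i_t$ is flexible or equal to $i_0$. Let $\pi_s\geq 1$ be the price of $a_{i_s}$. By \eqref{eq:one}, for $1\le s\le t$,
\begin{equation}\label{eq:old}
v_{i_s}(A_{i_s})\le\sigma_{i_s}\pi_{s-1}+v_{i_s}(Y).
\end{equation}
Replace the bundles of $i_0,\dots,i_{t-1}$ by their anchors. The product of their utilities is multiplied by at least
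\[
\frac{\sigma_i\pi_0}{v_i(A_i)}\prod_{s=1}^{t-1}\frac{\pi_s}{\pi_{s-1}+1/n}\ \ge\ \frac{\sigma_i}{v_i(A_i)}\cdot\frac{\pi_{t-1}}{e}.
\]
If $i_t=i_0$, then nobody else is affected, and so $v_i(A_i)\ge\sigma_i/e$.

Otherwise, also replace the bundle of $i_t$ by her favourite piece. Since she is flexible, \eqref{eq:old} bounds her old utility by $2n\pi_{t-1}v_{i_t}(Y)$. By \eqref{eq:piece}, her utility is multiplied by at least $1/(4n^2\pi_{t-1})$, and at most one further agent loses at most half of hers. The maximality of $\NW(A)$ gives $v_i(A_i)\ge\sigma_i/(8en^2)\ge\sigma_i/(22n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:ef1po} gives EF1 and PO. Let $B$ be the output when $i$ reports $v_i'$, and note that $\rho=3P\cdot22n^2$. By Lemma~\ref{lem:sandwich} and Claim~\ref{clm:lip},
\[
v_i(A_i)\le3P(\sigma_i'+\delta^+)\le\rho\,(v_i'(B_i)+\delta^+)\le\rho\,(v_i(B_i)+\delta^-+\delta^+).
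\]
For relative errors, the same two statements give
\[
v_i(A_i)\le3P\lambda\sigma_i'\le\rho\lambda^2v_i(B_i)
\qquad\text{and}\qquad
v_i(B_i)\le3P\lambda\sigma_i'\le3P\lambda^2\sigma_i\le\rho\lambda^2v_i(A_i).\qedhere
\]
\end{proof}

\section{How stable can a non-bossy algorithm be?}

Round-robin is non-bossy and EF1, and has stability factor 2 by \cite{XL20} and Observation~\ref{obs:ir}. We now show that if PO is also required, then the best stability factor and the best incentive ratio are both $2^{\Theta(n)}$.

\subsection{An exponential lower bound}

\begin{theorem}\label{thm:lb}
Let $\M$ be a non-bossy algorithm for $n\ge2$ agents and $n+1$ goods that returns an EF1 and PO allocation for all non-negative additive valuations. If $\M$ has stability factor $\rho$, or incentive ratio $\rho$, then $\rho\ge\frac12\left(\frac32\right)^{n-2}$.
\end{theorem}

The idea is to find an agent who, as her value for $g_1$ varies, can only receive either $g_1$ or goods that are exponentially worse. She must then jump from one outcome to the other. Every report in the proof is non-increasing in the index of the good, so no mistake ever reverses the order of two goods.

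By Observation~\ref{obs:ir}, we may assume that $\M$ has stability factor $\rho$. Fix an integer $\Lambda>6\rho$, and let $L=n-1$. For $0\le t\le L$, let $w^t(g_s)=\Lambda^{-s}$ if $s\le t$ and $w^t(g_s)=0$ otherwise. Let
\[
u(g_t)=\eta\left(\tfrac32\right)^{L-t}\ \text{ for }t\le L,\qquad u(g_n)=u(g_{n+1})=\eta,
\]
where $\eta>0$ is a rational small enough that $u(\G)\le\Lambda^{-n}$. For each $t\le L$, the goods after $g_t$ have total value exactly $2u(g_t)$. For $z\ge u(g_1)$, let $u^z$ be $u$ with the value of $g_1$ changed to $z$.

Call a report \emph{$s$-steep} if it gives $g_r$ the value $\Lambda^{-r}$ for all $r\le s$, and gives the goods after $g_s$ a total value of at most $2\Lambda^{-s-1}$. Such a report is also $r$-steep for $r\le s$.

\begin{claim}\label{clm:steep}
If an agent switches between two $s$-steep reports, then she either receives none of $g_1,\dots,g_s$ under both, or the first of these goods that she receives is the same under both.
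\end{claim}
\begin{proof}
Otherwise, for some $r\le s$, she receives $g_r$ under one report and none of $g_1,\dots,g_r$ under the other. Treat the former as her true valuation. The two reports are at distance at most $4\Lambda^{-r-1}$, so $\Lambda^{-r}\le\rho\,(2\Lambda^{-r-1}+4\Lambda^{-r-1})$. This contradicts $\Lambda>6\rho$.
\end{proof}

Let $k$ be the agent who receives $g_1$ when everyone reports $w^L$. Let $V^z$ be the profile in which $k$ reports $u^z$ and the others report $w^L$.

\begin{claim}\label{clm:descent}
If $k$ receives one of $g_1,\dots,g_L$ at $V^z$, then $z>u(g_1)$ and she receives $g_1$.
\end{claim}
\begin{proof}
Agent $k$ reports $u^z$ throughout. She values every good, so by PO nobody receives a good that she does not value. Call a profile \emph{$t$-blocked} if there are $t$ \emph{active} agents other than $k$ such that:
\begin{itemize}[nosep]
\item one active agent $\ell$ reports $w^t$ and receives nothing;
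\item every other active agent reports $w^s$ for some $1\le s\le t$;
\item all remaining agents other than $k$ report $w^0$.
\end{itemize}
By assumption, $V^z$ is $L$-blocked.

In a $t$-blocked profile, EF1 for $\ell$ forces $g_1,\dots,g_t$ to have different holders. These must be $k$ and the $t-1$ active agents other than $\ell$. In particular, each of the latter has a single good $g_s$. One at a time, let each of them switch to the corresponding report $w^s$. By Claim~\ref{clm:steep} and PO her bundle is unchanged, and so by non-bossiness the allocation is unchanged. There are now two cases.

\step{Case 1. An active agent $j$ holds $g_t$.} Then $t\ge2$. Let $\ell$ switch to $w^0$. She still receives nothing, so the allocation is unchanged. Next let $j$ switch to $w^{t-1}$. By Claim~\ref{clm:steep} and PO she receives nothing. The new profile is $(t-1)$-blocked, and we repeat the argument there.

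\step{Case 2. Agent $k$ holds $g_t$.} Now only $k$ and $\ell$ value $g_t$. Let $\ell$ switch to the $t$-steep report that agrees with $w^t$ up to $g_t$ and with $u$ after it. By Claim~\ref{clm:steep} she receives none of $g_1,\dots,g_t$, so $k$ still holds $g_t$. The goods after $g_t$ are split into a set $Q$ for $\ell$ and a set $Q'$ for $k$.

Agent $\ell$ prefers $g_t$ to all the later goods together. So EF1 for $\ell$ gives $u(Q)\ge u(Q')$, and hence $u(Q)\ge u(g_t)$. If $u^z(g_t)=u(g_t)$, then exchanging $Q$ for $g_t$ is a Pareto improvement. Therefore $t=1$ and $z>u(g_1)$.

\smallskip
The process must reach Case 2, so $z>u(g_1)$ and it ends at $t=1$. Suppose that an agent other than $k$ holds $g_1$ at $V^z$, so that $L\ge2$. She switches to $w^1$ at the start. As long as $t\ge2$ she remains active and holds $g_1$. At $t=2$ she is the only active agent besides $\ell$, so $k$ holds $g_2$. The process then ends at $t=2$, a contradiction.
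\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For $z=1/\Lambda$ the report $u^z$ is $1$-steep, so $k$ receives $g_1$ by Claim~\ref{clm:steep}. For $z=u(g_1)$ she does not, by Claim~\ref{clm:descent}. Hence, for every $\delta>0$, there are rationals $z,z'\ge u(g_1)$ with $|z-z'|\le\delta$ such that $k$ receives $g_1$ at $V^z$ but not at $V^{z'}$. By Claim~\ref{clm:descent}, her bundle at $V^{z'}$ is contained in $\{g_n,g_{n+1}\}$. Stability gives
\[
\eta\left(\tfrac32\right)^{n-2}\le z\le\rho\,(2\eta+\delta).
\]
Letting $\delta\to0$ proves the theorem.
\end{proof}

\subsection{tiered-MNW: An exponential upper bound}

A \emph{cut} of a valuation $v$ is a non-empty set $D\subseteq\G$ such that $v(g)>v(\G\setminus D)$ for every $g\in D$. The cuts are nested, and if $v\ne0$ then the largest one is the set of valued goods. The \emph{level} of a bundle is the number of cuts that it meets. The following facts are immediate.
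\begin{itemize}[nosep]
\item Levels are the same under ordinally equivalent valuations.
\item A non-empty bundle has the same level as its best good.
\item A bundle has positive level exactly when it has positive value.
\item If $v(S')\ge v(S)$, then the level of $S'$ is at least that of $S$.
\end{itemize}

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 2: tiered-MNW}
\begin{enumerate}[nosep]
\item Replace each report by the first ordinally equivalent valuation in a fixed enumeration.
\item Maximize the level of agent 1, then subject to this the level of agent 2, and so on.
\item Subject to this, maximize the product of the positive utilities. Break the remaining ties by a fixed order on allocations.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:tier}
For $n\ge2$ agents with additive valuations, tiered-MNW returns an EF1 and PO allocation, is non-bossy and ordinally invariant, and has incentive ratio and stability factor $n2^{n-1}$.
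\end{theorem}
\begin{proof}
Ordinal invariance is immediate. Once the bundle of agent $i$ is fixed, the comparison between allocations does not depend on her report. This gives non-bossiness. Let $A$ be the output.

\step{PO and EF1.} Here we may work with the valuations chosen in Step 1. A Pareto improvement lowers no level, and it raises either a level or the product. So $A$ is PO.

Suppose that $A_j\neq\emptyset$ and $v_i(A_i)<v_i(A_j\setminus\{g\})$ for all $g\in A_j$. By PO, $j$ values every good in $A_j$ that $i$ values. Let $b$ be a favourite good of $j$ in $A_j$. Moving $A_j\setminus\{b\}$ to $i$ lowers no level. If $v_i(A_i)=0$, this move raises the level of $i$. If $v_i(A_i)>0$ and $v_j(b)>v_j(A_j)/2$, it more than doubles the utility of $i$ while $j$ keeps more than half of hers. Both contradict the choice of $A$.

So $v_i(A_i)>0$ and $v_j(b)\le v_j(A_j)/2$. Removing any one good from $A_j$ therefore leaves value at least $v_j(b)$, and preserves the level of $j$. Choose $g\in A_j$ with $v_i(g)>0$ that maximizes $v_i(g)/v_j(g)$, and move it to $i$. The product of the two utilities changes by
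\[
v_i(g)v_j(A_j)-v_j(g)\bigl(v_i(A_i)+v_i(g)\bigr)>v_i(g)v_j(A_j)-v_j(g)v_i(A_j)\ge0,
\]
which is again a contradiction.

\step{Incentive ratio.} Let $v_i$ be the true valuation of $i$, and let $B$ be the output when she misreports. The levels of agents $1,\dots,i-1$ do not depend on her report. So under $v_i$ the level of $B_i$ is at most that of $A_i$. Let $D$ be the largest cut that $A_i$ misses, or $\emptyset$ if there is none. Then $B_i\subseteq\G\setminus D$.

List $\G\setminus D$ as $h_1,h_2,\dots$ in non-increasing order of value, and let $R_s=\sum_{r\ge s}v_i(h_r)$. We have $v_i(B_i)\le R_1$, so we may assume $R_1>0$. Let $D\cup\{h_1,\dots,h_t\}$ be the smallest cut that strictly contains $D$. For $s<t$ we have $v_i(h_s)\le R_{s+1}$, and so $R_{s+1}\ge R_s/2$.

If $t\le n$, then since $A_i$ meets this cut, $v_i(A_i)\ge v_i(h_t)>R_t/2\ge R_1/2^n$. If $t>n$, then applying EF1 to each of the other bundles gives $R_1\le n\,v_i(A_i)+\sum_{s<n}v_i(h_s)$. Hence $n\,v_i(A_i)\ge R_n\ge R_1/2^{n-1}$. In both cases $v_i(B_i)\le n2^{n-1}v_i(A_i)$, and Observation~\ref{obs:ir} completes the proof.
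\end{proof}

\section{Can approximate-stability be achieved in polynomial time?}

We now return to two agents and to the domain of \cite{ML20}: the values are positive integers, written in binary, and the two agents have the same total. Here the adjusted winner protocol gives EF1 and PO in polynomial time, while rank-leximin gives EF1, PO, and ordinal invariance in exponential time \cite{ML20}. We show that an algorithm with all of these properties would solve the one-dimensional short integer solution problem.

\begin{theorem}\label{thm:hard}
Suppose that a polynomial-time, ordinally invariant algorithm $\M$ returns an EF1 and PO allocation for two agents in this domain. Then there is a polynomial-time algorithm with the following guarantee. Given an integer $q>1$ with no prime factor below $2^{17}$, a positive multiple $d$ of $16$, and a uniformly random $a\in\mathbb{Z}_q^d$, with probability at least $1-q2^{17-d/16}$ it outputs a non-zero $z\in\mathbb{Z}^d$ such that
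\[
\langle a,z\rangle\equiv0\pmod q\qquad\text{and}\qquad\|z\|_\infty\le2^{34}d.
\]
\end{theorem}

We will construct a line of reports along which Pareto optimality forces the outcome to change. By ordinal invariance, it can only change where two bundles tie or swap places in the ranking. Binary search finds such a place, and its location reveals the difference between the two bundles. Let $B=2^{17}$, $s=d/16$, and $K=B^2d$.

\begin{claim}\label{clm:random}
With probability at least $1-q2^{17-s}$, every $I\subseteq[d]$ of size $s$ contains the support of a non-zero $f\in\{0,\dots,B-1\}^d$ with $\langle a,f\rangle\equiv0\pmod q$.
\end{claim}
\begin{proof}
Fix $I$, and consider the $B^{s-1}$ vectors in $\{0,\dots,B-1\}^d$ that are supported in $I$ and equal 1 in the first coordinate of $I$. Any two of them have a non-zero $2\times2$ minor of absolute value less than $B$, which is invertible modulo $q$. So their inner products with $a$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none of these is zero is at most $q/B^{s-1}$. A union bound over the at most $2^{16s}$ sets $I$ proves the claim.
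\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Assume that the event in Claim~\ref{clm:random} holds. Let $w_j\in[q,2q)$ be the integer congruent to $a_j$, and set $D=8K$, $\tau=D^{d+1}$, and $N=4K\tau$. There are $d$ types of goods, with $K$ copies of each. Agent 2 has value $w_j$ for a good of type $j$. For distinct $b,c\in[d]$ and $t\in\{0,\dots,\tau\}$, define a valuation for agent 1 by
\[
v^t_j=Nw_j+D^j+t\,(\mathbf 1[j=b]-\mathbf 1[j=c]).
\]
These values are positive, and their total does not depend on $b$, $c$, or $t$. So we can make the totals equal by multiplying each agent's values by the other's total, and we suppress this scaling. For every integer vector $z$ with $\|z\|_\infty\le K$,
\begin{equation}\label{eq:small}
\bigl|\langle v^t,z\rangle-N\langle w,z\rangle\bigr|\le3K\tau<N.
\end{equation}
Let $x^t\in\{0,\dots,K\}^d$ count the goods of each type that $\M$ gives agent 1 when she reports $v^t$. The vector $x^0$ does not depend on $b$ and $c$.

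\step{For some $b,c$ we have $x^\tau\ne x^0$.} At $t=0$, each agent's values are within a factor 2 of one another. So EF1 gives each agent at least $(dK-1)/3\ge dK/4$ goods. Consequently, each agent holds at least $K/8$ copies of each of at least $d/8$ types. Choose disjoint sets $I_1$ and $I_2$ of $s$ such types for agents 1 and 2, and let $f^1,f^2$ be given by Claim~\ref{clm:random}. Then $\langle w,f^r\rangle=\beta_rq$ for integers $1\le\beta_r\le2Bs$.

The vector $\zeta=\beta_1f^2-\beta_2f^1$ has $\langle w,\zeta\rangle=0$ and $\|\zeta\|_\infty\le2B^2s=K/8$. Thus $x^0+\zeta$ describes an allocation, and agent 2 is indifferent between it and $x^0$. Choose $b,c$ with $\zeta_b>0>\zeta_c$. Then $\langle v^\tau,\zeta\rangle\ge2\tau-2KD^d>0$. So $x^0$ is not PO under $v^\tau$, and hence $x^\tau\ne x^0$.

Our algorithm finds a pair $b,c$ with $x^\tau\ne x^0$ by trying all pairs. It then uses binary search to find $t$ with $x^t\ne x^{t+1}$.

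\step{Recovering a solution from $t$.} We claim that some non-zero integer vector $z$ with $\|z\|_\infty\le K$ satisfies
\[
\langle v^t,z\rangle\cdot\langle v^{t+1},z\rangle\le0 .
\]
If not, then $v^t$ and $v^{t+1}$ are ordinally equivalent. Ordinal invariance then gives $\langle v^t,x^t-x^{t+1}\rangle=0$, so $x^t-x^{t+1}$ is such a vector after all.

For this $z$, \eqref{eq:small} forces $\langle w,z\rangle=0$, so $z$ is a solution. Let $\kappa=z_b-z_c$. The two inner products differ by $\kappa$, and therefore
\[
\Bigl|\sum_jD^jz_j+t\kappa\Bigr|=|\langle v^t,z\rangle|\le|\kappa|\le2K<D/2 .
\]
Hence $\sum_jD^jz_j$ is the multiple of $D$ nearest to $-t\kappa$. Its unique base-$D$ expansion with digits in $[-D/2,D/2)$ reveals $z$. Our algorithm tries all $4K+1$ values of $\kappa$ and outputs a candidate that is a solution.

There are $O(d^2)$ goods, all numbers have $O(d\log d+\log q)$ bits, and $\M$ is called $O(d^2)$ times. So the running time is polynomial.
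\end{proof}

Brakerski and Vaikuntanathan \cite{BV15} show the following. Let $q$ be a product of $r$ pairwise coprime integers, each at least $\beta\cdot\omega(\sqrt{dr\log r})$, and let $d\ge c_0r\log q$ for an absolute constant $c_0$. Then finding a non-zero solution of norm at most $\beta$ for a random $a\in\mathbb{Z}_q^d$ is at least as hard as approximating the shortest independent vectors problem (SIVP) within $\beta\cdot\tilde O(\sqrt{dr})$ on every $r$-dimensional lattice. For large $r$, these conditions and those of Theorem~\ref{thm:hard} hold with $d=16r^3$, $\beta=K\sqrt d$, and $q$ the product of the first $r$ primes above $r^7$. The success probability in Theorem~\ref{thm:hard} then tends to 1.

\begin{corollary}\label{cor:hard}
Unless SIVP can be approximated within a polynomial factor in randomized polynomial time, no polynomial-time algorithm for two agents is EF1, PO, and approximately-stable in the sense of \cite{ML20}. This holds for every choice of the approximation parameters.
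\end{corollary}

\section{Discussion}

With any number of agents, exact EF1 and exact Pareto optimality are compatible with a stability guarantee that depends only on the number of agents. The dependence can be made polynomial, but on non-negative valuations this rules out every non-bossy algorithm, including welfare maximization with a fixed tie-breaking order.

Several questions remain. We have not optimized the exponent in Theorem~\ref{thm:main}, and we do not know whether a constant factor is possible. We have also not shown that auction-MNW is ordinally invariant or that its incentive ratio is bounded. With either requirement, our best bound is the exponential one of Theorem~\ref{thm:tier}, and a bossy algorithm might do better. Finally, it would be interesting to know whether Theorem~\ref{thm:lb} still holds when all values must be positive.

\appendix
\section{Omitted proof from Section~\ref{sec:main}}\label{app}

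\begin{proof}[Proof of Lemma~\ref{lem:auction}]
\step{Part i).} Setting every price to $2P$ is feasible, with the empty matching. Let $\mu$ and $\mu'$ be envy-free at $p$ and $p'$. At the coordinatewise minimum of $p$ and $p'$, the value of $U_i$ is $\max\{U_i(p),U_i(p')\}$. Let $i$ follow $\mu$ if $U_i(p)\ge U_i(p')$, and $\mu'$ otherwise.

No good is assigned twice. Indeed, suppose $g=\mu(i)=\mu'(j)$, where $U_j(p')>U_j(p)$. Then $p'_g<p_g$, so $U_i(p')>U_i(p)$ and $i$ does not follow $\mu$. Hence the minimum is feasible.

It follows that a decreasing sequence of feasible vectors converges to the coordinatewise infimum of all feasible vectors. Pass to a subsequence with a common envy-free matching. Each $U_i$ is continuous along decreasing sequences, because the budget condition $p_g<P_i$ is strict. So this matching is envy-free at the limit.

\step{A way to lower prices.} From now on $p$ is the least feasible vector and $\mu$ is envy-free at $p$. For a good $x$, let $S_x$ consist of all goods $h$ for which there is a chain of distinct goods $x=h_0,h_1,\dots,h_t=h$, with $t\ge0$, such that for each $s\geq1$ the good $h_s$ is matched to an agent who demands $h_{s-1}$. A matched agent who demands a good in $S_x$ is matched within $S_x$. If $x$ is unmatched, then we can \emph{shift} the agents along such a chain, which keeps their demands satisfied and vacates $h$ instead of $x$. Since values are rational, all prices in $S_x$ are rational multiples of $p_x$. So at most one agent has a budget equal to a price in $S_x$.

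Call $x$ \emph{loose} if all prices in $S_x$ exceed 1 and no unmatched agent demands a good in $S_x$. Call $j$ the \emph{entrant} of $x$ if some $h\in S_x$ has
\[
p_h=P_j,\qquad v_j(h)>0,\qquad v_j(h)/p_h\ge U_j(p).
\]
Suppose that $x$ is loose, and multiply the prices in $S_x$ by $1-\varepsilon$ for a sufficiently small $\varepsilon>0$. Consider an agent who is not the entrant. If she demanded goods in $S_x$, then she still demands those goods. If she did not, then her demands and her value $U_i$ are unchanged. So if there were no entrant, $\mu$ would be envy-free at lower prices. Therefore every loose good $x$ has a unique entrant $j(x)$. After the reduction, she demands a good in $S_x$.

\step{Part ii).} Choose $\mu$ to minimize the number of unmatched goods of price above 1, and suppose that $x$ is such a good. If some $h\in S_x$ has price 1, then shifting to vacate $h$ reduces this number. If an unmatched agent demands some $h\in S_x$, then so does shifting and giving $h$ to her. Hence $x$ is loose. Now lower the prices in $S_x$, shift to vacate a good that $j(x)$ demands, and move her to it. The result is envy-free at lower prices, a contradiction.

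\step{Part iii).} Let $\mu$ be as in part ii), and let $\mu'$ be the matching at $p'$. Suppose that $U_i(p)<v_i(g)/p'_g$. Define
\[
W=\{i\}\cup\{j\ne i:U_j(p')>U_j(p)\},\qquad S=\{h:p'_h<p_h\}.
\]
The matching $\mu'$ sends every agent of $W$ into $S$, since otherwise that agent could do as well at $p$. So $1\le|W|\le|S|$.

An agent $j$ belongs to $W$ whenever some $h\in S$ has $p_h\le P_j$, $v_j(h)>0$, and $v_j(h)/p_h\ge U_j(p)$. In particular, $W$ contains everyone who demands a good in $S$ at $p$. All goods in $S$ have price above 1, so $\mu$ matches them, necessarily to agents in $W$. Thus $\mu$ is a bijection from $W$ to $S$. Consequently, every $x\in S$ has $S_x\subseteq S$, is loose, and has $j(x)\in W$.

The map $x\mapsto\mu(j(x))$ on $S$ has a cycle $Z$. Different goods in $Z$ have different entrants. The sets $S_x$ for $x\in Z$ are therefore disjoint, since a common good would make the ratio of two different budgets rational. Lower the prices in all these sets by the same factor $1-\varepsilon$, and unmatch their entrants. This vacates exactly the goods of $Z$, one in each set. Within each $S_x$, shift to vacate a good that $j(x)$ now demands, and match her to it. The result is envy-free at prices below $p$, a contradiction.
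\end{proof}

\noindent\textbf{Remark.} The proof shows that every $S_x$ contains a good $h$ whose price is $1$, $P_j$, or $v_j(h)/o_j$ for some $j$. Each price is thus one of these numbers times a product of at most $n$ ratios of values, and $p$ can be found by a finite search.

\end{document}
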